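# ESTIMATING THE BERKSON SHARE OF A MIXED MEASUREMENT ERROR FROM BINARY RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a covariate carries both Berkson and classical error, the division of the error variance between them is usually fixed by assumption. We show that the division can be learned from binary responses, without replicates, instruments or a parametric regression model, provided that both errors are normal and the Berkson variance is known to be positive. If the latent proxy is neither normal nor degenerate, the classical variance is identified for generic regression curves. If the proxy has, for example, a Student-t, Laplace or gamma law, it is identified for every nonconstant curve. If the proxy is normal, a positive classical variance is never identified. Suppose further that the total error variance is known, and that the proxy has polynomial tails and a normal component at least as variable as the Berkson error. Then, at generic curves bounded away from 0 and 1, a Berkson share $p\in(0,1)$ can be estimated at rate $n^{-p/2+\epsilon}$ for every $\epsilon>0$, and the exponent $p/2$ is locally minimax.

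**Keywords**: Berkson errors, Binary regression, Deconvolution, Entire function, Identifiability, Measurement error, Minimax rate.

**Short Title**: Estimating the Berkson Share

# 1 INTRODUCTION

We observe $n$ independent copies $(W_j,Y_j)$ of a pair generated by

$$P(Y=1\mid L,U_B,U_C)=g(X),\qquad X=L+U_B,\qquad W=L+U_C. \tag{1.1}$$

The response $Y$ is 0 or 1. The proxy $L$, the Berkson error $U_B\sim N(0,\sigma_B^2)$ and the classical error $U_C\sim N(0,\sigma_C^2)$ are independent and unobserved. The measurable function $g$ and the law of $L$ are unknown.

Mixed errors were treated parametrically by Reeves et al. (1998) and semiparametrically by Mallick et al. (2002). Carroll, Delaigle and Hall (2007) estimated $g$ nonparametrically when both error laws are known; see also Yin et al. (2013). The thyroid example of Carroll, Delaigle and Hall has the form (1.1). There the total variance $\sigma^2=\sigma_B^2+\sigma_C^2$ is treated as given, and the Berkson share $p=\sigma_B^2/\sigma^2$ is set to one half. We ask whether such data can determine $p$.

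A count of unknowns suggests that they cannot. The data determine two functions, the density of $W$ and $E(Y\mid W)$, and the model already contains two free functions. Indeed, in the purely classical model any variance below the true one fits exactly, since the surplus error can be absorbed into $L$.

Existing methods for an unknown error variance rely on structure that is absent here. Those based on $W$ alone restrict the law of $L$ in ways that exclude a normal component (Matias, 2002; Butucea and Matias, 2005; Schwarz and Van Bellegem, 2010; Delaigle and Hall, 2016). For normal errors the rates in the first two of these papers are logarithmic. Schennach and Hu (2013) and Gassiat et al. (2022) identify the classical regression model without side information, but require an independent additive error in the response, which a binary variable does not have. Schennach (2013) uses an instrument to handle unknown Berkson errors. Results for binary responses, such as those of Küchenhoff (1995), Shklyar (2015) and Yang and Wu (2026), assume a logistic curve.

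We show that the Berkson error itself supplies the missing information. It makes $E(Y\mid L=\ell)$ an entire function of $\ell$. A wrong value of $\sigma_C^2$ typically produces instead a function with complex poles, which no regression curve can explain. Zeros of entire functions were used for identification, in a different way, by Gassiat et al. (2022). The exceptional role of a normal proxy recalls Reiersøl's (1950) theorem for linear regression.

Section 2 derives the equation that a competing variance must satisfy, and turns it into an estimator. Section 3 gives the identification results and the upper and lower bounds on the rate. The rate results assume that $L$ has a normal component of variance at least $\sigma_B^2$, a setting in which $W$ alone permits no consistent estimator. Proofs are in Section 4, and auxiliary results are in an appendix.

# 2 KERNEL METHOD

Write $\phi_k$ for the $N(0,k)$ density, with $\phi_0$ the point mass at zero. Put $\mu^{\rm Ft}(\xi)=\int e^{i\xi x}\mu(dx)$, and use the same notation for functions. A *model* is a quadruple $\mathcal M=(s,\tau,\mu,g)$, where $s=\sigma_C^2\ge0$, $\tau=\sigma_B^2>0$, $\mu$ is the law of $L$, and $0\le g\le1$. Define

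$$a(\ell)=E(Y\mid L=\ell)=(g*\phi_\tau)(\ell).$$

Since $|\phi_\tau(x+iy)|=\phi_\tau(x)e^{y^2/(2\tau)}$, the function $a$ is entire and

$$|a(x+iy)|\le e^{y^2/(2\tau)}. \tag{2.1}$$

The law of $(W,Y)$ is equivalent to the pair of measures $\mu*\phi_s$ and $(a\mu)*\phi_s$. Hence a second model $(\tilde s,\tilde\tau,\tilde\mu,\tilde g)$ gives the same law if and only if, with $t=s-\tilde s$ and $\tilde a=\tilde g*\phi_{\tilde\tau}$,

$$\tilde\mu^{\rm Ft}(\xi)=\mu^{\rm Ft}(\xi)e^{-t\xi^2/2},\qquad (\tilde a\tilde\mu)^{\rm Ft}(\xi)=(a\mu)^{\rm Ft}(\xi)e^{-t\xi^2/2}. \tag{2.2}$$

We say that $\sigma_C^2$ is *identified at* $\mathcal M$ if (2.2) forces $t=0$. The competing model may have any $\tilde\tau>0$; it need not have the same total variance.

For $t>0$ put $u_t=\mu*\phi_t$ and $v_t=(a\mu)*\phi_t$. Then (2.2) says that $\tilde\mu$ has density $u_t$ and that

$$\tilde a(z)\,u_t(z)=v_t(z)\quad\text{for all } z\in\mathbb C. \tag{2.3}$$

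Thus $v_t$ must vanish at every complex zero of $u_t$.

To construct an estimator, take $\sigma^2$ to be known and put $T=(\log n)^{1/2}/\sigma$. For a trial value $\tilde s\in[0,\sigma^2)$ let $\tilde\tau=\sigma^2-\tilde s$, and define $\hat u$ and $\hat v$ by

$$\hat u^{\rm Ft}(\xi)=\frac{e^{\tilde s\xi^2/2}}{n}\sum_{j=1}^n e^{i\xi W_j},\qquad \hat v^{\rm Ft}(\xi)=\frac{e^{\tilde s\xi^2/2}}{n}\sum_{j=1}^n Y_je^{i\xi W_j}$$

for $|\xi|\le T$, with both transforms zero elsewhere. These are the two deconvolution estimators of Carroll, Delaigle and Hall (2007), computed at the trial variance with the sinc kernel. Let $\Pi$ be the orthogonal projection in $L_2$ onto frequencies in $[-T,T]$, and put

$$D(\tilde s)=\inf_{0\le\gamma\le1}\big\|\hat v-\Pi\{(\gamma*\phi_{\tilde\tau})\,\hat u\}\big\|_2 .$$

The minimization over measurable functions $\gamma$ is a convex problem. We *accept* $\tilde s$ if $D(\tilde s)\le Te^{-\tilde\tau T^2/2}$, and define

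$$\hat s=\inf\{\tilde s:\tilde s\text{ is accepted}\},\qquad \hat p=1-\hat s/\sigma^2, \tag{2.4}$$

with $\hat s=\sigma^2$ if no value is accepted. No complex zeros have to be located. Taking the least value compatible with the data is a one-sided device of the kind studied by Donoho (1988).

# 3 THEORETICAL PROPERTIES

## 3.1 Discussion of Cases Where Identification Fails

Let $L=M+N$, where $N\sim N(0,\kappa)$ with $\kappa>0$, and $M$ is independent of $N$ and takes the values $\pm m$. Fix $t\in(0,s]$, put $\lambda=\kappa/(\kappa+t)$, and let $\tilde L$ be $L$ plus an independent $N(0,t)$ variable. Given $(M,\tilde L)$, the variable $X$ is normal with mean $\lambda\tilde L+(1-\lambda)M$ and variance $\tau+\lambda t$.

Suppose that either $m=0$ or $g$ has period $2m(1-\lambda)$. Then $E\{g(X)\mid M,\tilde L\}$ does not depend on $M$, and equals $(g_1*\phi_V)(\tilde L)$, where

$$g_1(x)=g\{\lambda x+(1-\lambda)m\},\qquad V=(\tau+\lambda t)/\lambda^2\ge\tau+t.$$

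Therefore $(s-t,\,\tau+t,\,u_t,\,g_1*\phi_{V-\tau-t})$ gives the same law as $\mathcal M$, and it has the same total variance.

The case $m=0$ shows that, when $L$ is normal and $s>0$, identification fails for every $g$. The case $m>0$ shows that non-normal proxies can have exceptional nonconstant curves. Identification also fails if $s>0$ and $a(L)$ is constant.

## 3.2 Notation and Assumptions

For $k>0$ define $m_k(\xi)=\int\exp\{i\xi\ell-\ell^2/(2k)\}\,\mu(d\ell)$. Our first theorem assumes that, possibly after translating $L$:

> for some $c\ge0$, (a) if $c>0$ then $L$ has a density that extends analytically to $|\mathrm{Im}\,z|<c$ and is bounded on each narrower strip; and (b) for each $k>0$, $\int_0^R\log^+\{e^{-c\xi}/|m_k(\xi)|\}\,d\xi=o(R^2)$ as $R\to\infty$. (3.1)

We show in the appendix that (3.1) holds for every law bounded on at least one side, for every lattice law, and for Laplace and Student-t laws.

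We say that $L$ has a *normal component* of variance $k$ if $\mu=\mu_1*\phi_k$ for a probability measure $\mu_1$. Let $\mathcal C$ be the class of models in which $s+\tau=\sigma^2$ and $L$ has a normal component of variance $\tau$. In $\mathcal C$ the density $f_L$ is entire. The class includes finite normal mixtures whose component variances are at least $\sigma_B^2$. Replacing $(s,\tau,f_L)$ by $(s-t,\tau+t,f_L*\phi_t)$ preserves both membership of $\mathcal C$ and the law of $W$, so $p$ cannot be estimated consistently in $\mathcal C$ from $W$ alone.

We call $\mathcal M\in\mathcal C$ *regular* if

> (a) $\sigma_C^2$ is identified at $\mathcal M$; and (b) the derivative $a'$ is nonzero at some complex zero of $f_L$. (3.2)

For models in $\mathcal C$, we write $\mathcal M_n\to\mathcal M$ if $s_n\to s$, $\|f_{L,n}-f_L\|_1\to0$ and $\sup|g_n-g|\to0$. Finally, put $\varpi(x)=(1+|x|)^{-\nu}$, where $\nu>1$.

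## 3.3 Identification

**Theorem 3.1.** *If* (3.1) *holds and $a(L)$ is not almost surely constant, then $\sigma_C^2$ is identified at $\mathcal M$.*

Suppose that the support of $L$ has a finite accumulation point. Then $a(L)$ is constant only if $g$ is constant almost everywhere. If also $\sigma^2$ is known, identification of $\sigma_C^2$ determines $p$, $\mu$ and the entire function $a$, and hence $g$ almost everywhere.

The next result covers all other non-normal proxies, at the cost of excluding a negligible set of curves.

**Theorem 3.2.** *Let $L$ be neither normal nor degenerate, and let $s\ge0$ and $\tau>0$. Put $\omega_j=1/j$ for $j\ge1$. There is a number $\omega_0$, depending only on the law of $L$, with the following property. Let $g_0$ be bounded and measurable, and define*

$$G(x)=g_0(x)+\sum_{j\ge0}(\alpha_j\cos\omega_jx+\beta_j\sin\omega_jx),$$

*where the coefficients are independent, have densities, and are almost surely absolutely summable. Then, with probability one on the event $0\le G\le1$, the variance $\sigma_C^2$ is identified at $(s,\tau,\mu,G)$, and this model is regular if it lies in $\mathcal C$.*

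The perturbation may be uniformly as small as we please, and $g_0$ is arbitrary. This is the meaning of "generic" in this paper; it is the notion of prevalence of Hunt et al. (1992). By Section 3.1, neither the exceptional set of curves nor the exclusion of normal $L$ can be removed.

## 3.4 Rates of Convergence

We state the upper bound along convergent sequences of models, so that it can be compared with a local minimax bound. The constant sequence is a special case.

**Theorem 3.3.** *Let $\mathcal M\in\mathcal C$ be regular, with Berkson share $p$. Let the data come from $\mathcal M_n\in\mathcal C$, with share $p_n$, where $\mathcal M_n\to\mathcal M$. Then, for each $\epsilon>0$,*

$$P\big(0\le\hat p-p_n\le n^{-p/4+\epsilon}\big)\to1. \tag{3.3}$$

*If also $\inf_n\inf_xf_{L,n}(x)/\varpi(x)>0$, then*

$$P\big(0\le\hat p-p_n\le n^{-p/2+\epsilon}\big)\to1. \tag{3.4}$$

**Theorem 3.4.** *Let $\mathcal M\in\mathcal C$ have $0<p<1$. Assume that $g$ is bounded away from 0 and 1, and that $f_L/\varpi$ is bounded away from 0 and $\infty$. For each $\epsilon>0$ there are models $\mathcal M_n\to\mathcal M$ in $\mathcal C$ such that $\inf_n\inf_xf_{L,n}(x)/\varpi(x)>0$,*

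$$p_n-p=n^{-p/2-\epsilon}\quad\text{for all large } n,$$

*and the total variation distance between the laws of the sample under $\mathcal M_n$ and $\mathcal M$ tends to zero.*

Consequently no estimator has error below $\frac12n^{-p/2-\epsilon}$, with probability tending to one, under both $\mathcal M$ and $\mathcal M_n$. At a regular model satisfying the conditions of Theorem 3.4, the exponent $p/2$ is therefore exact, and (2.4) attains it without knowledge of $p$ or $\nu$. An example is a Student-t variable plus a normal variable of variance at least $\sigma_B^2$, together with a generic curve bounded away from 0 and 1.

For an even split the rate is $n^{-1/4}$, up to arbitrarily small powers of $n$. The exponent rises towards $1/2$ as the Berkson share grows. Thus the smoothing by $U_B$, which makes $g$ harder to estimate, makes $\sigma_C^2$ easier to estimate.

We do not claim that (3.3) is sharp for light-tailed proxies, and we prove no rate outside $\mathcal C$. Finite-sample performance has not been studied.

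# 4 PROOFS OF THEOREMS

Constants $C$ and $c_1$ are positive and may change from line to line. The *spectrum* of a function is the support of its Fourier transform. The operators $P_S$ and the norm $\|\cdot\|_\varpi$ are defined in the appendix.

## 4.1 Proof of Theorem 3.1

Suppose that (2.2) holds with $t\ne0$. If $t<0$ then $L$ has a normal component of variance $-t$. Since $\phi_k=\phi_{k/2}*\phi_{k/2}$, Lemma A.1(a) gives $m_k(\xi)=O(e^{-c_1\xi^2})$. This contradicts (3.1)(b).

If $t>0$, evaluate (2.3) at $z=it\xi$ to obtain

$$\tilde a(it\xi)\,m_t(\xi)=\int e^{i\xi\ell-\ell^2/(2t)}a(\ell)\,\mu(d\ell).$$

For each $\delta>0$, the right-hand side is $O(e^{-(c-\delta)\xi})$ as $\xi\to\infty$. This is trivial when $c=0$. When $c>0$ it follows by moving the contour to $\mathrm{Im}\,\ell=c-\delta$, for small $\delta$, using (2.1) and (3.1)(a). Hence

$$\log^+|\tilde a(it\xi)|\le C_\delta+\delta\xi+\log^+\{e^{-c\xi}/|m_t(\xi)|\}.$$

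By (3.1)(b), $\int_0^R\log^+|\tilde a(iy)|\,dy=o(R^2)$, so $\tilde a$ is constant by Lemma A.2. Then (2.2) gives $a\mu=\tilde a\mu$, contrary to hypothesis. ∎

## 4.2 Proof of Theorem 3.2

If $L$ is lattice, take two of its atoms. For large $j$, one of $\cos\omega_j\ell$ and $\sin\omega_j\ell$ separates them, so almost surely $a(L)$ is nonconstant. Theorem 3.1 then applies. Assume from now on that $L$ is not lattice.

The variances of the normal components of $L$ form a compact interval $[0,\kappa]$, by Lévy's continuity theorem. Write $\mu=\mu_0*\phi_\kappa$. Any solution of (2.2) has $t\ge-\kappa$.

For $t>-\kappa$ put $u_t=\mu_0*\phi_{\kappa+t}$. This function is entire of order at most 2, bounded on horizontal strips, and positive on $\mathbb R$. It has a zero, since otherwise Hadamard's theorem would make it a normal density, and $L$ would be normal or degenerate.

*Step 1: a necessary condition.* For bounded $g$, let $I(g)$ be the set of $t>-\kappa$ for which $(a\mu)^{\rm Ft}(\xi)e^{-t\xi^2/2}=O(e^{-c_1\xi^2})$ for some $c_1>0$. This is an open half-line. For $t\in I(g)$, let $v_t[g]$ be the inverse transform of that product. It is linear in $g$, entire in $z$, and smooth in $(t,z)$.

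If (2.2) holds with $t>-\kappa$, then $t\in I(g)$ by Lemma A.1(a), and $v_t[g]=\tilde au_t$. So $v_t[g]$ vanishes at every zero of $u_t$.

Direct calculation gives, for all $t>-\kappa$,

$$v_t[e^{i\omega\cdot}](z)=e^{-(\tau+t)\omega^2/2}\,e^{i\omega z}\,u_t(z+i\omega t). \tag{4.1}$$

The corresponding transforms have Gaussian decay, uniformly for bounded $\omega$ and locally uniformly in $t$. Hence $I(G)=I(g_0)$.

*Step 2: each zero imposes two real constraints.* Let $t>-\kappa$, $t\ne0$ and $u_t(z)=0$, so that $y=\mathrm{Im}\,z\ne0$. We claim that the numbers $v_t[\cos\omega_j\cdot](z)$ and $v_t[\sin\omega_j\cdot](z)$, $j\ge1$, span $\mathbb C$ over $\mathbb R$.

If not, they all lie on a line $e^{i\theta}\mathbb R$, and (4.1) gives

$$e^{-i\theta}e^{i\omega z}u_t(z+i\omega t)=e^{i\theta}e^{i\omega\bar z}u_t(\bar z+i\omega t)$$

for $\omega=\omega_j$. By analyticity this holds for all complex $\omega$. Putting $\Theta(\zeta)=u_t(\zeta)e^{\zeta^2/(2t)}$, we deduce that

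$$\Theta(\zeta+2iy)=b\,\Theta(\zeta)\quad\text{for all }\zeta,$$

for a constant $b\ne0$.

If $t>0$, then $\Theta(\zeta)$ is proportional to $\int e^{\zeta\ell/t-\ell^2/(2t)}\mu(d\ell)$. So $e^{2iyL/t}=b$ almost surely, and $L$ is lattice, a contradiction.

If $t<0$, choose $d\in\mathbb C$ with $e^{2iyd}=b$. The function $e^{-d\zeta}\Theta(\zeta)$ has period $2iy$ and tends to zero at both ends of a period strip. By Liouville's theorem it vanishes identically, which is again a contradiction.

*Step 3: the values $t>-\kappa$.* Let $Z=\{(t,z):t\in I(g_0),\ t\neq0,\ u_t(z)=0\}$. Near a zero of multiplicity $q$, the implicit function theorem shows that the solutions of $\partial_z^{q-1}u_t(z)=0$ form a smooth curve $t\mapsto z(t)$. Hence $Z$ is covered by countably many compact smooth arcs. By Step 2 the arcs can be chosen so that, along each one, the values of $v_t[\cdot](z)$ at two fixed perturbing functions are linearly independent over $\mathbb R$.

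Fix an arc, and condition on all coefficients except those of these two functions. If $v_t[G](z)=0$ somewhere on the arc, the two remaining coefficients lie on a fixed $C^1$ curve in the plane. This has probability zero. So almost surely $v_t[G](z)\ne0$ throughout $Z$, and Step 1 excludes every nonzero $t>-\kappa$.

*Step 4: the value $t=-\kappa<0$.* Let $\mathcal E$ be the vector space of entire functions $A$ with $|A(x+iy)|\le Ce^{Cy^2}$ for some $C$. Let $\mathcal S$ be the vector space of bounded $g$ for which $a\mu=(A\mu_0)*\phi_\kappa$ for some $A\in\mathcal E$. By Montel's theorem, $\mathcal S$ is a countable union of uniformly closed sets. A solution of (2.2) with $t=-\kappa$ requires $G\in\mathcal S$.

It suffices to find $\omega_0$ such that $\cos\omega_0x$ or $\sin\omega_0x$ lies outside $\mathcal S$. Given the other coefficients, at most one value of that function's coefficient then puts $G$ in $\mathcal S$.

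If no such $\omega_0$ exists, then for each real $\omega$ there is $A_\omega\in\mathcal E$ with

$$\mu_0^{\rm Ft}(\xi+\omega)\,e^{-\kappa\omega\xi-\kappa\omega^2/2}=(A_\omega\mu_0)^{\rm Ft}(\xi).$$

The right-hand side is bounded, so $\mu_0^{\rm Ft}$ decays faster than every exponential. Thus $\mu_0$ has an entire density $f_0$, and inversion gives

$$A_\omega(z)f_0(z)=e^{i\omega z+\kappa\omega^2/2}f_0(z-i\kappa\omega).$$

A zero of $f_0$ would now produce a whole line of zeros. So $f_0=e^Q$ with $Q$ entire, and $A_\omega$ has no zeros. By Hadamard's theorem, $Q(z-i\kappa\omega)-Q(z)$ is a polynomial of degree at most 2 for each $\omega$. Therefore $Q'''$ is constant. Since $e^Q$ is a probability density, it is normal, which is a contradiction.

Finally, suppose that the model lies in $\mathcal C$. Then $f_L=u_0$ has a zero $z_0$. At least one of $\cos z$ and $\sin z$ has nonzero derivative at $z_0$, so $a'(z_0)\ne0$ almost surely. ∎

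## 4.3 Proof of Theorem 3.3

We suppress the subscript $n$ on $s,\tau,a,f_L,u_t$ and $v_t$, except when taking limits. All constants are uniform in $n$. Note that $n^{-1/2}=e^{-\sigma^2T^2/2}$ and $e^{-\tau T^2/2}=n^{-p/2+o(1)}$.

*Step 1: removing the randomness.* The two empirical transforms in Section 2 have variance at most $1/n$ before multiplication by $e^{\tilde s\xi^2/2}$. By Markov's inequality, with probability tending to one both have $L_2[-T,T]$ error at most $Tn^{-1/2}/4$. We work on this event.

Let $\tilde s=s-t$ with $0\le t\le s$, so that $\tilde\tau=\tau+t$. Write $u=u_t$ and $v=v_t$, with $u_0=f_L$ and $v_0=af_L$. Membership of $\mathcal C$ gives $|u^{\rm Ft}(\xi)|\le e^{-\tilde\tau\xi^2/2}$. So, for large $n$ and all such $t$,

$$\|\hat v-\Pi v\|_2+\|\hat u-u\|_2\le Te^{-\tilde\tau T^2/2}.$$

Taking $t=0$ and $\gamma=g$ shows that $s$ is accepted, whence $\hat p\ge p_n$. Moreover, if $s-t$ is accepted, there is a function $\gamma$ with $0\le\gamma\le1$ such that $\tilde a=\gamma*\phi_{\tilde\tau}$ and $F=\tilde au-v$ satisfy

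$$\|\Pi F\|_2\le3Te^{-\tau T^2/2}. \tag{4.2}$$

It remains to show that (4.2) cannot hold along a subsequence with $t=t_n\ge\sigma^2n^{-p/4+\epsilon}$ or, under the tail condition, with $t_n\ge\sigma^2n^{-p/2+\epsilon}$. Suppose that it does.

*Step 2: $t_n\to0$.* Lemma A.1(a) gives $|F^{\rm Ft}(\xi)|\le2e^{-\tau\xi^2/4}$. Together with (4.2) and Fourier inversion, this yields, on each fixed horizontal strip,

$$\sup|F(z)|\le e^{-\tau T^2/4+O(T)}=n^{-p/4+o(1)}. \tag{4.3}$$

Suppose that $t_n\to t_*>0$ along a further subsequence. We may assume that $\gamma_n$ converges weak-$*$ in $L_\infty$ to some $\gamma_*$ with $0\le\gamma_*\le1$. Then (4.3) gives $(\gamma_**\phi_{\tau+t_*})u_{t_*}=v_{t_*}$ for the limit model $\mathcal M$. This contradicts (3.2)(a).

*Step 3: the pole.* Write $F=hu-r$, where $h=\tilde a-a$ and $r=v-au$. By the heat equation,

$$r=\tfrac12\int_0^t\big\{(af_L)''*\phi_\theta-a\,(f_L''*\phi_\theta)\big\}\,d\theta. \tag{4.4}$$

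It follows that $\int|r(x+iy)|\,dx\le Ct(1+y^2)e^{y^2/\tau}$, and so by Lemma A.1(a),

$$|r^{\rm Ft}(\xi)|\le Ct(1+\xi^2)e^{-\tau\xi^2/4}. \tag{4.5}$$

The transforms of $f_{L,n}$ and $a_nf_{L,n}$ converge pointwise under a common Gaussian bound, and $a_n\to a$ locally uniformly in $\mathbb C$. Hence (4.4) shows that, locally uniformly in $\mathbb C$,

$$u\to f_L,\qquad r/t\to a'f_L'+\tfrac12a''f_L,$$

where the right-hand sides refer to $\mathcal M$.

Let $z_0$ be as in (3.2)(b). Let $\Gamma$ be a small circle about $z_0$, with no other zero of $f_L$ on or inside it. We claim that

> no sequence of entire functions $H_n$ satisfies $(H_nu-r)/t\to0$ uniformly on $\Gamma$. (4.6)

Otherwise $H_n/t\to a'f_L'/f_L+a''/2$ uniformly on $\Gamma$. The integral of $H_n/t$ around $\Gamma$ is zero, whereas the limit has a nonzero residue at $z_0$.

If $t_n\ge\sigma^2n^{-p/4+\epsilon}$, then (4.3) contradicts (4.6) with $H_n=h$. This proves (3.3).

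*Step 4: the sharp exponent.* Assume the tail condition, so that $u\ge c_1\varpi$. Put $S=T-T^{3/4}$, $h_0=P_Sh$ and $F_0=h_0u-r$. By Lemma A.1(b) and (4.2),

$$\|h-h_0\|_\infty+\|\Pi F_0\|_2\le\eta_n,\qquad\text{where }\eta_n=n^{-p/2+o(1)}.$$

Let $w(x)=\{\sin(x/2J)/x\}^{2J}$, where $J$ is an integer with $2J\ge\nu$. Then $0\le w\le Cu$, and $w$ has spectrum in $[-1,1]$. The spectrum of $wh_0$ therefore lies in $[-S-2,S+2]\subset[-T,T]$. Using (4.5),

$$c_1\|wh_0\|_2^2\le\int wh_0^2u=\int wh_0\,(\Pi F_0+r)\le C\|wh_0\|_2(\eta_n+t).$$

Thus $\|wh_0\|_2\le C(\eta_n+t)$.

Now consider $wF_0=(wh_0)u-wr$. For $|\xi|\le T-1$, its transform is at most $C\|\Pi F_0\|_2\le C\eta_n$ in modulus. For $|\xi|>T-1$, it is at most

$$CT^{1/2}(\eta_n+t)\,e^{-\tau(|\xi|-S-2)^2/2}+Ct(1+\xi^2)\,e^{-\tau(|\xi|-1)^2/4}.$$

Fourier inversion gives, on each fixed horizontal strip,

$$\sup|w(z)F_0(z)|\le e^{O(T)}\big\{\eta_n+(\eta_n+t)\,e^{-c_1T^{3/2}}\big\}.$$

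If $t\ge\sigma^2n^{-p/2+\epsilon}$, the right-hand side is $o(t)$. The zeros of $w$ are real and $z_0$ is not, so $\Gamma$ can be chosen to avoid them. Then $F_0/t\to0$ on $\Gamma$, which contradicts (4.6) with $H_n=h_0$. This proves (3.4). ∎

## 4.4 Proof of Theorem 3.4

Put $t=\sigma^2n^{-p/2-\epsilon}$ and $u=u_t$. For large $n$ we take $\mathcal M_n=(s-t,\tau+t,u,g+d)$, with $d$ constructed below. This choice leaves the law of $W$ unchanged, and $u/\varpi$ is bounded away from 0 and $\infty$ uniformly in $n$.

Write $f_L=\mu_1*\phi_\tau$. Since $\varpi\le C\phi_\tau*\varpi$, we have $\mu_1*\varpi\le Cf_L*\varpi\le C\varpi$. Hence $\|f_L^{(j)}\|_\varpi<\infty$ for $j\le2$, and Lemma A.1(b) gives

$$\|u-P_{\sqrt T}\,u\|_\varpi\le CT^Ce^{-\tau T/2}. \tag{4.7}$$

Define $\rho=v_t-(a*\phi_t)u$. By (4.4) and the bound $\|a*\phi_t-a\|_\infty\le Ct$, we have $\|\rho/u\|_\infty\le Ct$. We shall reproduce the low frequencies of $\rho$ by $u$ times a band-limited function.

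Let $T_1=T+\sqrt T+3$, and define an operator on $L_\infty$ by

$$\mathcal KR=u^{-1}P_T\{(R-P_{T_1}R)\,u\}.$$

The product $(R-P_{T_1}R)\,P_{\sqrt T}\,u$ has spectrum in $|\xi|\ge T+2$, so it is annihilated by $P_T$. Therefore (4.7) and Lemma A.1(b) give $\|\mathcal K\|\le CT^Ce^{-\tau T/2}\le\frac12$ for large $n$.

Let $R$ solve $R-\mathcal KR=\rho/u$, so that $\|R\|_\infty\le Ct$, and put $h=P_{T_1}R$. Then

$$\rho-hu=(R-h)u-P_T\{(R-h)u\}. \tag{4.8}$$

Take $d=N_{T_1,\tau+t}*R$, with $N_{S,k}$ as in the appendix. Then $d*\phi_{\tau+t}=h$, and

$$\|d\|_\infty\le CtT^Ce^{(\tau+t)(T_1+1)^2/2}=n^{-\epsilon+o(1)}.$$

So $\mathcal M_n\in\mathcal C$ for large $n$, and $\mathcal M_n\to\mathcal M$.

The densities of $(W,Y)$ under $\mathcal M$ and $\mathcal M_n$ differ by $\pm(\rho-hu)*\phi_{s-t}$, the sign depending on $Y$. By (4.8) and Lemma A.1(b),

$$\begin{aligned}\|(\rho-hu)*\phi_{s-t}\|_\varpi&\le C\,\|(R-h)u\|_\varpi\,\|\phi_{s-t}-P_T\phi_{s-t}\|_\varpi\\&\le CtT^Ce^{-(s-t)T^2/2}=n^{-1/2-\epsilon+o(1)}.\end{aligned}$$

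Under $\mathcal M$ the density of $(W,Y)$ is at least $c_1\varpi$ for each value of $Y$. The $\chi^2$ divergence for one observation is therefore at most $n^{-1-2\epsilon+o(1)}$, and that for the whole sample tends to zero. ∎

# APPENDIX: DETAILS FOR SECTIONS 3 AND 4

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $S\ge1$ and $k\ge0$, let $N_{S,k}$ have Fourier transform $\chi(|\xi|-S)e^{k\xi^2/2}$, and put $P_Sh=N_{S,0}*h$. Define $\|h\|_\varpi=\sup|h|/\varpi$. Since $\nu>1$,

$$\|h\|_1\le C\|h\|_\varpi,\qquad \|h_1*h_2\|_\varpi\le C\|h_1\|_\varpi\|h_2\|_\varpi.$$

**Lemma A.1.** (a) *If $F$ is entire and $\int|F(x+iy)|\,dx\le M(1+y^2)^je^{y^2/(2k)}$ for all $y$, then*

$$|F^{\rm Ft}(\xi)|\le M(1+k^2\xi^2)^je^{-k\xi^2/2}.$$

*For $F=(\gamma*\phi_\alpha)(\mu_1*\phi_\beta)$, with $\gamma$ bounded and $\mu_1$ a probability measure, this applies with $M=\sup|\gamma|$, $j=0$ and $k=\alpha\beta/(\alpha+\beta)$.*

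(b) *Uniformly for $S\ge1$ and for $k$ in compact subsets of $(0,\infty)$,*

$$\|N_{S,0}\|_\varpi\le CS,\qquad \|N_{S,k}\|_\varpi\le CS^Ce^{k(S+1)^2/2},\qquad \|\phi_k-P_S\phi_k\|_\varpi\le CS^Ce^{-kS^2/2}.$$

*Proof.* For (a), move the contour to $y=k\xi$, and use $|\phi_\alpha(x+iy)|=\phi_\alpha(x)e^{y^2/(2\alpha)}$ for the special case. For (b), take an integer $J\ge\nu$. Integration by parts gives $(1+|x|)^J|h(x)|\le C\{\|h^{\rm Ft}\|_1+\|(h^{\rm Ft})^{(J)}\|_1\}$, and we apply this to each of the three functions. ∎

The next lemma uses two forms of the Phragmén–Lindelöf principle (see Levin, 1996). First, a subharmonic function that is $O(|z|^2)$ from above in a sector of angle less than $\pi/2$ is bounded above by its supremum on the two sides. Secondly, an entire function of exponential type zero that is bounded on $\mathbb R$ is constant.

**Lemma A.2.** *Let $A$ be entire and real on $\mathbb R$, with $|A(x+iy)|\le e^{Cy^2}$. If $\int_0^R\log^+|A(iy)|\,dy=o(R^2)$, then $A$ is constant.*

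*Proof.* Put $q(y)=\log^+|A(iy)|$. In the first quadrant define

$$P(z)=\frac1\pi\int_0^\infty\frac{\mathrm{Im}(z^2)}{|z^2+y^2|^2}\,q(y)\,2y\,dy.$$

This is the nonnegative harmonic function with boundary values $q$ on the imaginary axis and 0 on the real axis. For $\delta>0$, the subharmonic function

$$\log|A(z)|-P(z)-\delta xy,\qquad z=x+iy,$$

is nonpositive on the imaginary axis and wherever $y\le\delta x/C$. The remaining sector has angle less than $\pi/2$, so the function is nonpositive there too. Letting $\delta\to0$ gives $\log|A|\le P$.

If $|z|=r$ and $0\le\arg z\le\pi/3$, then $|z^2+y^2|^2\ge(r^4+y^4)/2$. Splitting the integral at $r,2r,4r,\ldots$ and using the hypothesis, we obtain

$$P(z)\le C\int_0^\infty\frac{r^2y\,q(y)}{r^4+y^4}\,dy=o(r).$$

The same argument applies when $2\pi/3\le\arg z\le\pi$.

For each $\delta>0$, the function $\log|A(z)|-\delta\,\mathrm{Im}\,z$ is now bounded above on the sides of the sector $\pi/3\le\arg z\le2\pi/3$, and hence inside it. By reflection in the real axis, $A$ has exponential type zero. It is bounded on $\mathbb R$, so it is constant. ∎

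**Verification of (3.1).** If $L$ is bounded on one side then, up to a factor of modulus one, $m_k$ is the boundary function of a nonzero bounded analytic function in a half-plane. Such a function satisfies $\int|\log|m_k(\xi)||\,(1+\xi^2)^{-1}d\xi<\infty$, which gives (3.1) with $c=0$.

If $L$ is lattice, then $|m_k|$ is periodic. Since $m_k$ is entire and not identically zero, $\log|m_k|$ is locally integrable, and the integral in (3.1)(b), with $c=0$, is $O(R)$.

If $L$ is Laplace, two integrations by parts show that $\xi^2|m_k(\xi)|$ has a positive limit. Again we may take $c=0$.

A centred Student-t density with $\beta$ degrees of freedom and arbitrary scale is proportional to

$$(c^2+\ell^2)^{-(\beta+1)/2}\ \propto\ \int_0^\infty r^{(\beta-1)/2}e^{-r(c^2+\ell^2)}\,dr$$

for some $c>0$. Condition (3.1)(a) holds with this $c$, and

$$m_k(\xi)=C\int_0^\infty\frac{r^{(\beta-1)/2}}{\{r+1/(2k)\}^{1/2}}\exp\Big(-c^2r-\frac{\xi^2}{4r+2/k}\Big)\,dr.$$

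Restricting the integral to $\xi/(2c)\le r\le\xi/(2c)+1$ gives $m_k(\xi)\ge c_1\xi^{-1}e^{-c\xi}$ for large $\xi$. This implies (3.1)(b).
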